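# A short convergence proof for the Simplex method on nonstationary infinite-horizon Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonstationary infinite-horizon Markov decision process (MDP) can be written as a linear program with countably many variables and constraints. Ghate and Smith designed a Simplex algorithm with finitely computable pivots for this program. They proved that its iterates converge in value to optimal and approach the set of optimal basic feasible solutions. Their proof relies on infinite-dimensional duality and on limits of complementary pairs of solutions. In this paper, we derive the same theorem, for the same algorithm and under the same hypotheses, from one finite identity. For every horizon $m$ and every iteration, either (1) the pivot lowers the cost of the first $m$ periods by a fixed amount, or (2) that cost is already nearly minimal. The first alternative cannot hold forever, and convergence follows. The argument also shows that, for a fixed discount factor, the number of pivots needed to reach accuracy $\epsilon$ is at most cubic in $\log(1/\epsilon)$.

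## 1 Introduction

Nonstationary infinite-horizon MDPs model sequential decisions whose costs and dynamics vary with time. In each period $n\in\mathbb N=\{1,2,\ldots\}$, a system occupies a state $s\in\mathcal S=\{1,\ldots,S\}$, and an action $a\in\mathcal A=\{1,\ldots,A\}$ is taken. The action has expected cost $0\le c_n(s,a)\le c<\infty$ and leads to state $s'$ with probability $p_n(s'|s,a)$. Costs are discounted by a factor $0<\alpha<1$, and their expected total is to be minimized. We take $c>0$, since there is nothing to prove when all costs vanish.

**The linear programming approach:** Ghate and Smith [3] treated this problem as a countably infinite linear program (CILP). Their Simplex algorithm evaluates the current policy over longer and longer horizons. It pivots as soon as some approximate reduced cost is more negative than truncation error could explain. Their main result, Theorem 5.3 of [3], states that the iterates converge in value and approach the set of optimal basic feasible solutions. Strict improvement alone does not imply this, because improving pivots in a CILP can converge to a suboptimal value [2].

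**Existing convergence proofs:** The proof in [3] first establishes weak duality and complementary slackness through a transversality estimate. It attaches to each basic feasible solution a complementary solution of an infinite linear system, and derives a formula for the effect of a pivot. Five further lemmas show, among other things, that the horizons used tend to infinity and the entering reduced costs tend to zero. Finally, nested subsequences are extracted by Tychonoff's theorem, and their limits are shown to be feasible and complementary.

Later work has carried the approach to robust MDPs [10], countable-state MDPs [7], and more general CILPs [1]. Ryan, Smith, and Epelman [9] avoid duality for pure-supply network flows by studying limits of spanning trees, but their networks do not model random transitions. Smith and Ryan [11] give a geometric Simplex method, along with a correction to [1]. That method selects an exact steepest edge, and its iterations need not be finite. These papers concern other algorithms or other models, and we know of no earlier proof of the theorem of [3] that is simpler than the original.

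**Contributions of this paper:** We prove the theorem in full from two short lemmas about finite sums. The key observation is that a pivot accepted at one horizon would also pass the acceptance test at every longer horizon. The cost of the first $m$ periods therefore serves as a potential function, which falls by an explicit amount at every pivot found within horizon $m$. The proof needs no second infinite program, no infinite linear system, and no prior knowledge that an optimum exists. Convergence in value uses no compactness at all. The claim about solutions takes one application of the argument of Kőnig's lemma [5], which we write out.

Several ingredients are borrowed, and each is proved again here. The facts in Section 2 come from [3]. Estimate (9) is a finite-horizon sharpening of Lemma 5.4 there, and Lemma 5.7 there also exploits the impossibility of infinitely many decreases of a fixed size. Lemma 3.2 is the usual reduced cost identity of linear programming, known for MDPs as the performance difference lemma [4]. Combining it with a lower bound on basic variables and an upper bound on their sum follows Ye [12].

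As a by-product, we bound the number of pivots. As we recall it, Lee's thesis [6] also gives an iteration bound for this algorithm. We have not been able to compare the two, and claim no priority on that point.

## 2 A CILP formulation of nonstationary MDPs

The program solved in [3] is

$$(D)\qquad \min\ f(x)\triangleq\sum_{n\in\mathbb N}\sum_{s,a}\alpha^{n-1}c_n(s,a)\,x_n(s,a)$$

subject to $x\ge0$ and

$$\sum_{a}x_n(s,a)-\sum_{s',a}p_{n-1}(s|s',a)\,x_{n-1}(s',a)=1,\quad\text{for } s\in\mathcal S,\ n\in\mathbb N,\tag{1}$$

where the second sum is absent when $n=1$. We call the variables flows and write $f^*$ for the infimum of $f$ over feasible solutions.

Adding (1) over $s$ shows that the total flow grows by $S$ in each period. Thus every feasible $x$ satisfies

$$\sum_{s,a}x_n(s,a)=nS.\tag{2}$$

Let $f_m(x)$ be the sum of the terms of $f(x)$ with $n\le m$. By (2),

$$0\le f_m(x)\le f(x)\le f_m(x)+t_m,\quad\text{where } t_m\triangleq cS\sum_{n>m}n\alpha^{n-1}\to0 \text{ as } m\to\infty.\tag{3}$$

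A feasible $x$ is *basic* if, for each $(n,s)$, exactly one action has positive flow. A *policy* $\pi$ assigns an action $\pi_n(s)$ to each $(n,s)$. If all other actions are given zero flow, then (1) becomes the recursion

$$x_n(s,\pi_n(s))=1+\sum_{s'}p_{n-1}(s|s',\pi_{n-1}(s'))\,x_{n-1}(s',\pi_{n-1}(s'))\ \ge\ 1.\tag{4}$$

So each policy determines one basic feasible solution $x^\pi$, and every basic feasible solution arises in this way. No other feasible solution is supported on the actions of $\pi$, so $x^\pi$ is an extreme point.

As in [3], distance is measured by

$$\rho_2(x,x')=\sum_{n\in\mathbb N}\frac1{2^n}\,\frac{\|x_n-x'_n\|}{1+\|x_n-x'_n\|},$$

where $\|\cdot\|$ is the Euclidean norm on $\Re^{SA}$. Call $(\pi_1,\ldots,\pi_m)$ the *$m$-prefix* of $\pi$. By (4), it determines the first $m$ periods of $x^\pi$. Hence, if $\pi$ and $\sigma$ have the same $m$-prefix, then

$$f_m(x^\pi)=f_m(x^\sigma)\quad\text{and}\quad\rho_2(x^\pi,x^\sigma)\le2^{-m}.\tag{5}$$

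## 3 Simplex algorithm

Let $e_m\triangleq c\alpha^m/(1-\alpha)$. This bounds the discounted cost that any trajectory can incur after period $m$.

**The Simplex algorithm of Ghate and Smith**

1. Choose a policy $\pi^1$ and set $k=1$.

2. For $m=1,2,\ldots$, do the following.

   (a) Set $y^{k,m}_{m+1}=0$. For $n=m,\ldots,1$ and $s\in\mathcal S$, compute
   $$y^{k,m}_n(s)=\alpha^{n-1}c_n(s,\pi^k_n(s))+\sum_{s'}p_n(s'|s,\pi^k_n(s))\,y^{k,m}_{n+1}(s').\tag{6}$$

   (b) For $n\le m$, $s\in\mathcal S$, and $a\in\mathcal A$, compute the approximate reduced cost
   $$\gamma^{k,m}_n(s,a)=\alpha^{n-1}c_n(s,a)+\sum_{s'}p_n(s'|s,a)\,y^{k,m}_{n+1}(s')-y^{k,m}_n(s).\tag{7}$$

   (c) If the smallest of these numbers is less than $-e_m$, let $(n^k,s^k,a^k)$ attain it, set $m(k)=m$, and go to Step 3.

3. Obtain $\pi^{k+1}$ from $\pi^k$ by changing the action at $(n^k,s^k)$ to $a^k$. Increase $k$ by one and return to Step 2.

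Write $x^k\triangleq x^{\pi^k}$ and $f^k\triangleq f(x^k)$. If Step 2 never ends in iteration $k$, we follow [3] and repeat the current solution, so that $\pi^j=\pi^k$ and $m(j)=\infty$ for all $j\ge k$.

By (6), $\gamma^{k,m}_n(s,\pi^k_n(s))=0$. It therefore makes no difference that [3] takes the minimum in Step 2(c) over nonbasic actions only. The version in [3] also evaluates some flows of $x^{k+1}$ by (4), which does not affect the iterates.

The first two claims below are Theorem 5.3 of [3]. The third collects the termination and improvement properties proved alongside it.

**Theorem 3.1.** *The values $f^k$ converge to $f^*$. For every $\epsilon>0$, there is a $k_\epsilon$ such that, for each $k\ge k_\epsilon$, some optimal basic feasible solution $x^{*k}$ of (D) satisfies $\rho_2(x^k,x^{*k})<\epsilon$. Finally, $m(k)$ is finite if and only if $x^k$ is not optimal, and in that case $f^{k+1}<f^k$.*

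The proof uses two lemmas. The first expresses differences in truncated cost through the numbers computed in Step 2.

**Lemma 3.2.** *For all $k,m\in\mathbb N$ and every feasible $x$,*

$$f_m(x)-f_m(x^k)=\sum_{n\le m}\sum_{s,a}\gamma^{k,m}_n(s,a)\,x_n(s,a).\tag{8}$$

*Proof.* Substitute (7) into the right side. For $n\le m$, the coefficient of $y^{k,m}_n(s)$ is minus the left side of (1), and so equals $-1$. Since $y^{k,m}_{m+1}=0$, the right side of (8) equals

$$f_m(x)-\sum_{n\le m}\sum_s y^{k,m}_n(s).$$

It vanishes at $x=x^k$, because the actions of $\pi^k$ have zero reduced cost. The last double sum therefore equals $f_m(x^k)$. □

The second lemma gives the two alternatives on which the proof rests.

**Lemma 3.3.** *Let $k,m\in\mathbb N$.*

*(i) If $m(k)\le m$, then $f_m(x^{k+1})\le f_m(x^k)-e_m-\delta_k$, where $\delta_k>0$ does not depend on $m$.*

*(ii) If $m(k)>m$, then $f_m(x^k)\le f_m(x)+Sm^2e_m$ for every feasible $x$.*

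*Proof.* (i) Write $\ell=m(k)$ and $(n,s,a)=(n^k,s^k,a^k)$, so that $n\le\ell\le m$. By Step 2(c),

$$\delta_k\triangleq-\gamma^{k,\ell}_n(s,a)-e_\ell>0.$$

By (6), $y^{k,m}_j(s')$ is the expected discounted cost of following $\pi^k$ in periods $j,\ldots,m$, starting from $s'$. For $j\le\ell+1$, lengthening the horizon from $\ell$ to $m$ adds the costs of periods $\ell+1,\ldots,m$. Hence

$$0\le y^{k,m}_j(s')-y^{k,\ell}_j(s')\le\sum_{i=\ell+1}^m c\alpha^{i-1}=e_\ell-e_m.\tag{9}$$

In (7), apply the upper bound with $j=n+1$ and the lower bound with $j=n$. This gives

$$\gamma^{k,m}_n(s,a)\le\gamma^{k,\ell}_n(s,a)+e_\ell-e_m=-e_m-\delta_k.$$

Now put $x=x^{k+1}$ in (8). Every triple other than $(n,s,a)$ has zero flow or zero reduced cost, and $x^{k+1}_n(s,a)\ge1$ by (4). The right side of (8) is thus at most $-e_m-\delta_k$.

(ii) The test in Step 2(c) failed at horizon $m$, so every reduced cost in (8) is at least $-e_m$. The flows in (8) are nonnegative, and by (2) they add up to at most $Sm^2$. □

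*Proof of Theorem 3.1.* We begin with the third claim. If $m(k)$ is finite, letting $m\to\infty$ in Lemma 3.3(i) gives $f^{k+1}\le f^k-\delta_k$, so $x^k$ is not optimal. Next, Lemma 3.3(ii) and (3) give

$$f^k-f^*\le\eta_m\triangleq Sm^2e_m+t_m\quad\text{whenever } m(k)>m.\tag{10}$$

Since $\eta_m\to0$, it follows that $x^k$ is optimal when $m(k)=\infty$. This proves the third claim and shows that $f^k$ is nonincreasing.

For the first claim, fix $m$. The nonnegative quantity $f_m(x^k)$ cannot fall by $e_m$ in every iteration. By Lemma 3.3(i), some iteration therefore has $m(k)>m$. By (10) and monotonicity, $f^*\le f^j\le f^*+\eta_m$ for all $j\ge k$. Since $m$ was arbitrary, $f^k\to f^*$.

For the second claim, call a prefix *persistent* if it is a prefix of $\pi^j$ for infinitely many $j$. Choose $N$ with $2^{-N}<\epsilon$. There are finitely many $N$-prefixes, so there is a $k_\epsilon$ such that the $N$-prefix of $\pi^k$ is persistent for all $k\ge k_\epsilon$. Fix such a $k$.

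A persistent prefix has finitely many extensions by one period, so one of them is also persistent. Extending repeatedly, we obtain a policy $\sigma$ that shares its $N$-prefix with $\pi^k$ and whose prefixes are all persistent. For each $m$, (5) gives

$$f_m(x^\sigma)=f_m(x^j)\le f^j\quad\text{for infinitely many } j.$$

Hence $f_m(x^\sigma)\le f^*$ for every $m$, and so $f(x^\sigma)\le f^*$. Thus $x^{*k}\triangleq x^\sigma$ is an optimal basic feasible solution, and $\rho_2(x^k,x^{*k})\le2^{-N}<\epsilon$ by (5). □

The proof never uses the fact that the entering triple has the *smallest* reduced cost. The theorem therefore holds when Step 2(c) selects any triple whose reduced cost is below $-e_m$.

The remaining convergence results of [3], Corollary 5.9 and Theorem 5.10, also follow.

**Corollary 3.4.** *If (D) has a unique optimal solution, then $x^k$ converges to it. In general, for each $N$ and all sufficiently large $k$, the actions $\pi^k_n(s)$ are optimal for the MDP for all $s\in\mathcal S$ and $n\le N$.*

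*Proof.* In Appendix A. □

Because the decrease in Lemma 3.3(i) is explicit, the pivots can also be counted.

**Corollary 3.5.** *For every $m\in\mathbb N$ and every $k\ge1+Sm^3/\alpha$,*

$$f^k-f^*\le\frac{cS\alpha^m}{1-\alpha}\Big(m^2+m+\frac1{1-\alpha}\Big).$$

*Proof.* In Appendix B. □

For fixed $\alpha$ and small $\epsilon$, accuracy $\epsilon$ is thus reached within $O\big(S\log^3(cS/\epsilon)\big)$ pivots, whatever the number of actions.

## 4 Numerical example

The following example shows that $x^{*k}$ in Theorem 3.1 must be allowed to depend on $k$. Let $\mathcal S=\mathcal A=\{1,2\}$, $\alpha=1/2$, and $c=1$. A unit cost in period $n$ then has discounted value $2^{1-n}=e_n$.

In state 1 of period 1, action $a$ leads to state $a$. Every other transition leaves the state unchanged. Let $s_j=1$ for odd $j$ and $s_j=2$ for even $j$. All costs are zero except

$$c_{3j-1}(s_j,1)=c_{3j}(s_j,1)=1,\quad j\in\mathbb N.$$

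Start with action 1 everywhere.

Put $n=3j-1$. Suppose that the current policy takes action $s_j$ in state 1 of period 1, has replaced the costly actions before period $n$ by action 2, and takes action 1 elsewhere. This holds initially with $j=1$. Direct evaluation of (6) and (7) gives the next three pivots.

| Iteration $k$ | Horizon $m(k)$ | Entering triple | Reduced cost |
|---|---|---|---|
| $3j-2$ | $n+1$ | $(1,1,s_{j+1})$ | $-e_n-e_{n+1}$ |
| $3j-1$ | $n+1$ | $(n,s_j,2)$ | $-e_n$ |
| $3j$ | $n+2$ | $(n+1,s_j,2)$ | $-e_{n+1}$ |

After these pivots, the supposition holds with $j+1$ in place of $j$. Consequently, $x^k_1(1,1)$ takes each of the values 0 and 1 infinitely often. The sequence $x^k$ has no limit, although $f^k\to f^*=0$.

## 5 Conclusions and future work

The convergence theorem of Ghate and Smith follows from applying the finite reduced cost identity to the two outcomes of their acceptance test. Success lowers a truncated cost by a fixed amount, and failure certifies near-optimality. Their duality theorems and their characterization of extreme points are separate results, which the proof does not need and which we have not revisited.

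We do not know whether the cubic dependence in Corollary 3.5 is sharp. It would also be worth examining whether a similar potential function is available for the countable-state algorithm of [7], where states as well as periods must be truncated.

## A Proof of Corollary 3.4

The first statement is immediate from Theorem 3.1. For the second, the proof of that theorem shows that, for all large $k$, $\pi^k$ shares its $N$-prefix with a policy $\sigma$ for which $x^\sigma$ is optimal to (D). It suffices to show that any such $\sigma$ is optimal for the MDP from every $(n,s)$.

For a policy $\pi$, let $y^\pi_n(s)$ be its expected cost from state $s$ in period $n$ onward, discounted to period 1. Any policy can serve as $\pi^1$, so the last line of the proof of Lemma 3.2 applies to $\pi$. Letting $m\to\infty$ there gives, by monotone convergence,

$$f(x^\pi)=\sum_{n,s}y^\pi_n(s).$$

A discounted MDP with countably many states, finite action sets, and bounded costs has a deterministic stationary policy that is optimal from every initial state (Theorem 6.2.10 in [8]). Taking the pairs $(n,s)$ as states, we obtain a policy $\tau$ that is optimal from every $(n,s)$. Then $y^\tau\le y^\sigma$ in every coordinate, while $f(x^\sigma)\le f(x^\tau)<\infty$. Hence $y^\sigma=y^\tau$.

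## B Proof of Corollary 3.5

For $m\ge0$, let $K_m$ be the first iteration with $m(k)>m$. It exists by the proof of Theorem 3.1, and $1=K_0\le K_1\le\cdots$.

Fix $m\ge1$, and write $u=x^{K_{m-1}}$ and $v=x^{K_m}$. Lemma 3.3(i) applies at horizon $m$ to every iteration before $K_m$. By (2), period $m$ contributes at most $c\alpha^{m-1}mS\le mSe_{m-1}$ to the cost of $u$. Therefore

$$(K_m-K_{m-1})\,e_m\le f_m(u)-f_m(v)\le f_{m-1}(u)-f_{m-1}(v)+mSe_{m-1}.$$

Lemma 3.3(ii) at horizon $m-1$ gives $f_{m-1}(u)-f_{m-1}(v)\le S(m-1)^2e_{m-1}$. This also holds for $m=1$, since $f_0=0$. Because $(m-1)^2+m\le m^2$ and $e_m=\alpha e_{m-1}$, we obtain $K_m-K_{m-1}\le Sm^2/\alpha$. Summing gives $K_m\le1+Sm^3/\alpha$.

For $k\ge K_m$, (10) and monotonicity yield $f^k-f^*\le Sm^2e_m+t_m$. The stated bound follows because $t_m=Se_m\big(m+\frac1{1-\alpha}\big)$.
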